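# Simplicity and tolerance in inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent predicts a binary sequence that follows an unknown computable rule, with independent errors at a rational rate $\varepsilon\in(0,1/2)$. In each period she uses the shortest program that has been right at least a fixed rational fraction $\gamma$ of the time. Exactly one value of $\gamma$ works against all rules. If $\gamma=1-\varepsilon$, she earns the optimal long-run payoff $1-\varepsilon$ for every rule and every universal programming language, although she never settles on a theory. If $\gamma>1-\varepsilon$, her payoff lies strictly between $\varepsilon$ and $1-\varepsilon$, again for every rule and language. These bounds are sharp: given the rule and $\gamma$, a suitable universal language brings the payoff arbitrarily close to any number between them.

## 1. Introduction

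### 1.1 The simplest adequate theory

A familiar prescription for induction is to adopt the simplest theory that fits the data well enough. It leaves two choices open: how good the fit must be, and in which language simplicity is measured. The second choice is often thought harmless, since universal languages agree on the length of every theory up to an additive constant. When is it harmless? And can a well-chosen language make up for a badly chosen standard of fit?

### 1.2 Simplicity and tolerance

Gilboa and Samuelson (2012) provide a model in which to ask these questions. The true theory is correct with probability $1-\varepsilon$ in each period. The agent ranks theories subjectively and uses her favorite among those that have been correct a fraction $\gamma$ of the time or more.

For $\gamma<1-\varepsilon$, they show that the agent may cycle among theories that fail just when she uses them. A preference for stability repairs this, giving payoffs that approach $1-\varepsilon$ in a limit of the parameters (their Example 4 and Proposition 6). For $\gamma>1-\varepsilon$, they obtain a payoff of $1/2$ by assuming that the best-ranked adequate theories always disagree and that the agent randomizes evenly between their predictions (their Proposition 5). They leave the role of simplicity for further study.

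We examine what can be achieved when the ranking is by program length, with no assumption about disagreement and no preference for stability.

### 1.3 Results

Theories and data-generating processes are computable, and $\varepsilon$ and $\gamma$ are rational. We reach three conclusions.

- At $\gamma=1-\varepsilon$, the agent earns exactly $1-\varepsilon$, in every universal language and against every process. Simplicity can take the place of stability.
- At any $\gamma>1-\varepsilon$, she earns strictly less than $1-\varepsilon$ and strictly more than $\varepsilon$. This holds even for a language designed with knowledge of the true process.
- These bounds cannot be improved. For each process and each $\gamma>1-\varepsilon$, the payoffs of universal languages are dense in $(\varepsilon,1-\varepsilon)$.

Section 3 presents the first result and Section 4 the other two. Section 4 also shows that the first two fail for general subjective orders. Section 5 discusses variations and limitations.

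The closest work is that of Manoj and Srebro (2023). With independently sampled inputs and label noise $\varepsilon$, and under a mild condition on the inputs, they show that the shortest perfectly fitting program has limiting error $2\varepsilon(1-\varepsilon)$ in any universal language. Our third result shows that no such formula exists for sequential prediction. Our second shows that a loss nonetheless remains, and extends it from perfect fit to every standard above $1-\varepsilon$.

Hutter (2006) shows that prediction by monotone complexity can fail under noise, in part by building special universal machines. Poland and Hutter (2005) and Li, Mao, Teng, and Yang (2026) prove convergence for additive trade-offs between likelihood and complexity. The latter also show that, under weak complexity penalties, some choices among near-minimizers fail. Our lower bound concerns a threshold rule and needs neither a special machine nor an adversarial choice.

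The idea of matching tolerance to the noise level appears in denoising by compression (Natarajan 1995, Donoho 2002; see also Vereshchagin and Vitányi 2010). That work concerns the reconstruction of past data. The next prediction can turn on a single bit of program length, so complexity estimates that are accurate up to logarithmic terms do not determine it.

## 2. The model

We use the uniform-error model of Gilboa and Samuelson (2012, Section 4), with computable theories and without exogenous inputs.

### 2.1 Observations and theories

In period $n=0,1,\dots$, the agent has seen $h_n=(y_0,\dots,y_{n-1})$ and predicts $y_n\in\{0,1\}$. Let $H$ be the set of finite histories. We write $|h|$ for the length of $h$, and $hz$ for $h$ followed by $z$.

Fix a rational $\varepsilon\in(0,1/2)$. A *theory* is a total computable function $t:H\to\{0,1\}$, read as assigning probability $1-\varepsilon$ to the outcome $t(h)$. Let $D$ be the set of theories. The data-generating process is some $d\in D$: in each period $y_n=d(h_n)$, except that the outcome is reversed, independently, with probability $\varepsilon$.

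### 2.2 Tolerance and payoffs

Fix a rational $\gamma\in[0,1]$. The *surplus* of $t$ at $h_n$ is
$$s(t,h_n)=\#\{j<n: t(h_j)=y_j\}-\gamma n .$$
A theory is *acceptable* if its surplus is nonnegative. These are Gilboa and Samuelson's $\gamma$-best fits.

A *subjective order* is a bijection $r:D\to\{1,2,\dots\}$. In each period the agent uses the acceptable theory of least rank $r(t)$. She *deviates* if her prediction differs from $d(h_n)$. Her payoff is the long-run expected frequency of correct predictions,
$$\Pi(d,r,\gamma)=1-\varepsilon-(1-2\varepsilon)\operatorname{Lim}_{N}\frac1N\sum_{n<N}P(\text{she deviates in period }n),$$
where Lim is any Banach limit. Thus $\varepsilon\le\Pi\le1-\varepsilon$.

### 2.3 Simplicity orders

A *language* is a partial computable function $U(p,h)$ of a binary program $p$ and a history $h$. Let $C_U(t)$ be the least length of a program with $U(p,\cdot)=t$. The language is *universal* if, for every language $V$, there is a constant $c$ with $C_U\le C_V+c$. It then induces an order $r_U$, which ranks theories by their first programs, with programs ordered by length and then lexicographically.

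Our first two propositions use only one property of such orders. Throughout, lists may contain repetitions.

**Assumption 1.** Suppose an algorithm produces, for each $m\ge1$, programs for a list of at most $2^m$ theories. Then there is an integer $c\ge0$ such that, for all $m$, every theory on the $m$th list has rank at most $2^{m+c}$.

We call an order satisfying Assumption 1 a *simplicity order*. Every universal language induces one. Indeed, let the programs of length $m$ in a language $V$ name the members of the $m$th list. These theories have $C_U\le m+O(1)$, and there are only $O(2^m)$ programs that short.

## 3. Critical tolerance: Learning without stability

The value $\gamma=1-\varepsilon$ looks unpromising. The surplus of the true theory is then a random walk without drift. The truth is unacceptable with probability approaching $1/2$, and almost surely every theory is rejected infinitely often. Nevertheless, the agent learns.

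**Proposition 1.** *For every simplicity order $r$ and every $d\in D$, we have $\Pi(d,r,1-\varepsilon)=1-\varepsilon$.*

When the truth misses the standard, it does so by about $\sqrt n$ predictions. A theory can close this gap by contradicting the truth at a few early dates and being lucky. We construct short lists that are likely to contain such a theory. By Assumption 1, the theory the agent actually uses must then have an unusually large lead over the truth for its rank. Each further deviation puts that lead at risk, and there are too few such theories to sustain deviations with positive frequency.

## 4. Stricter standards: The limits of simplicity

### 4.1 A lower bound for every language

Now let $\gamma>1-\varepsilon$. The agent's theory must encode some of the past noise. One might hope for a language in which the simplest theory does so while still predicting the next observation as the truth does. There is no such language.

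**Proposition 2.** *Let $1-\varepsilon<\gamma\le1$ and let $r$ be a simplicity order. For every process $d\in D$ and every theory $g\in D$,*
$$\liminf_{N\to\infty}\frac1N\sum_{n<N}P\big(\text{the agent predicts } g(h_n)\big)>0 .$$
*In particular, taking $g=1-d$ and $g=d$, we have $\varepsilon<\Pi(d,r,\gamma)<1-\varepsilon$.*

The idea is clearest for $\gamma=1$. Design a list of $2^m$ theories so as to keep some member acceptable for as long as possible. When the design runs out, let every member switch to $g$. Describing the switch costs a bounded number of bits. If the data now follow $g$ for $L$ periods and the agent never predicts $g$, she must use $L$ different simpler theories, all of which fit the past. These could be redeployed to prolong the life of the list by about $\log_2L$ periods. For large $L$, this is a better return on a bounded number of bits than is possible at most values of $m$.

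For $\gamma<1$, a theory can survive its mistakes and rejected theories can return. Most of the proof is devoted to replacing the count of theories with a weight that accounts for both effects.

**Corollary 1.** *Let $r$ be a simplicity order. Then $\Pi(d,r,\gamma)=1-\varepsilon$ for all $d\in D$ if and only if $\gamma=1-\varepsilon$.*

Only the elementary case $\gamma<1-\varepsilon$ remains. Let $d$ reverse the first-ranked theory in every $q$th period. That theory is then right with limiting frequency $1-\varepsilon-(1-2\varepsilon)/q$. For large $q$ this exceeds $\gamma$, so the agent eventually keeps the theory and earns this suboptimal payoff.

### 4.2 The bound is sharp

**Proposition 3.** *Let $1-\varepsilon<\gamma\le1$. For all $d,g\in D$ and $\delta>0$, there is a universal language $U$ such that, under the process $d$ and the order $r_U$,*
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}P\big(\text{the agent does not predict } g(h_n)\big)\le\delta .$$
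*Consequently, as $U$ ranges over universal languages, the payoffs $\Pi(d,r_U,\gamma)$ form a dense subset of $(\varepsilon,1-\varepsilon)$.*

Two agents can therefore see the same data, demand the same fit, and agree on the complexity of every theory up to a constant, while one is nearly optimal and the other does far worse than a coin toss.

### 4.3 Other subjective orders

Every subjective order in our sense is discriminating in the sense of Gilboa and Samuelson. This property suffices for neither Proposition 1 nor Proposition 2.

**Example 1.** Fix $d,g\in D$. For a string $u$, let $t_u$ predict $u$ in the first $|u|$ periods and follow $g$ afterward. Enumerate $D$ as $f_0=d,f_1,f_2,\dots$. Rank $f_0$ first, then the $t_u$ with $|u|=0$, then $f_1$, then the $t_u$ with $|u|=1$, and so on, deleting repetitions.

In period $n$, the theory $t_{h_n}$ is acceptable. Hence the agent either predicts $g(h_n)$ or uses one of $f_0,\dots,f_n$. A given theory ever leads $d$ by $v$ correct predictions with probability at most $(\varepsilon/(1-\varepsilon))^v$. So, with probability approaching one, none of $f_0,\dots,f_n$ leads $d$ by $n^{1/4}$.

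If $\gamma>1-\varepsilon$, then with probability approaching one none of them is acceptable. The payoff is $1-\varepsilon$ for $g=d$ and $\varepsilon$ for $g=1-d$. If $\gamma=1-\varepsilon$, the agent uses $d$ with limiting probability $1/2$ and otherwise follows $g$, up to an event of vanishing probability. For $g=1-d$ her payoff is $1/2$. ♦

## 5. Discussion

### 5.1 Self-delimiting programs

Ranking by length in a universal self-delimiting language also satisfies Assumption 1, so Propositions 1 and 2 apply to it. Let $K$ denote prefix complexity. At most $O(2^{\ell-K(\ell)})$ strings have prefix complexity at most $\ell$ (Shen, Uspensky, and Vereshchagin 2017, Chapter 4).

Given $m$, take the least $\ell$ with $\ell-K(\ell)\ge m$. Since $K(\ell+1)-K(\ell)$ is bounded, $\ell-K(\ell)=m+O(1)$. A shortest program for $\ell$ thus determines $m$ with $O(1)$ further bits, and $m$ more bits specify a member of the $m$th list. That member has complexity at most $\ell+O(1)$ and hence rank $O(2^m)$.

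### 5.2 Limitations

An agent who sets $\gamma=1-\varepsilon$ must know $\varepsilon$. Gilboa and Samuelson's Proposition 7 avoids this by adjusting the tolerance over time. Corollary 1 strengthens the case for doing so, since under a simplicity order no fixed rational tolerance is optimal at two different rational error rates.

The loss in Proposition 2 may be very small, and Proposition 3 shows that it has no positive lower bound across languages. The languages in Proposition 3 depend on $d$, $\varepsilon$, $\gamma$, and the target payoff. We do not determine the payoff of any familiar programming language when $\gamma>1-\varepsilon$.

## Appendix: Proofs

Replace each observation by its sum modulo 2 with the prediction of $d$, and recode theories accordingly. This is a computable bijection of histories and of theories. It preserves surpluses, Assumption 1, and universality. We therefore assume that $d\equiv0$, so the $y_n$ are independent and equal 1 with probability $\varepsilon$. For $\gamma<1$, put $\rho=\gamma/(1-\gamma)$.

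We use two standard facts about a walk that steps up by one with probability $p\ne1/2$ and down by one otherwise. The expected number of steps taken from any given level is at most $1/|2p-1|$. If $p<1/2$, the walk ever rises $v$ above its start with probability at most $(p/(1-p))^v$. Both facts remain true if steps are taken only at dates chosen on the basis of the past.

### Proof of Proposition 1

Here $\rho=(1-\varepsilon)/\varepsilon$. Let $Z_n=-s(d,h_n)=\sum_{j<n}y_j-\varepsilon n$. The *lead* of $t$ is the integer $X_n(t)=s(t,h_n)-s(d,h_n)$, so $t$ is acceptable if and only if $X_n(t)\ge Z_n$. The lead moves only when $t$ predicts 1, and then rises with probability $\varepsilon$. Hence, for every integer $v$,
$$E\,\#\{n: t(h_n)=1,\ X_n(t)=v\}\le\frac{\min\{1,\rho^{-v}\}}{1-2\varepsilon}.\tag{1}$$

*Step 1: Short lists that gain a lead.* This step uses random coding (Shannon 1959). Let $k$ range over the sufficiently large multiples of the denominator of $\varepsilon$. Put
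$$v_k=(1-2\varepsilon)k,\qquad b_k=\lfloor\log_2\log_2k\rfloor,\qquad n_k=\lfloor k^2/b_k\rfloor .$$
Consider theories that predict 1 at $k$ fixed dates before $n_k$, and 0 otherwise. If exactly $(1-\varepsilon)k$ of those dates yield a 1, the theory has lead $v_k$ from date $n_k$ on.

By Chebyshev's inequality, $|Z_{n_k}|\le k$ except with probability at most $1/b_k$. Given such data, a uniformly chosen set of $k$ dates produces lead $v_k$ with probability at least
$$\binom{k}{\varepsilon k}\Big(\varepsilon-\frac{2k}{n_k}\Big)^{(1-\varepsilon)k}\Big(1-\varepsilon-\frac{2k}{n_k}\Big)^{\varepsilon k}=\rho^{-v_k}k^{-1/2-o(1)} .$$
The equality follows from Stirling's formula, since the terms $2k/n_k$ cost a factor $e^{-O(b_k)}$.

Among $\lceil\rho^{v_k}k^{2/3}\rceil$ independent choices, one therefore succeeds with probability tending to one. Exhaustive search finds a list $\Lambda_k$ of this size with the least failure probability $p_k$, and $p_k\to0$. Apply Assumption 1, letting the $m$th list combine as many of the initial lists $\Lambda_k$ as fit. Since their sizes grow geometrically,
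$$r(t)=O(\rho^{v_k}k^{2/3})\quad\text{for all }t\in\Lambda_k.\tag{2}$$

*Step 2: Regular dates.* Fix $R>0$. Implied constants may now depend on $R$. When $Z_n>0$, let $k(n)$ be the least $k$ with $v_k\ge Z_n$. Call date $n$ *regular* if $|Z_n|\le R\sqrt n$ and, in case $Z_n>0$, some member of $\Lambda_{k(n)}$ is acceptable.

Only values $k=O(\sqrt n)$ are relevant. For large $n$ they all satisfy $n_k\le n/2$, because $n_k=o(k^2)$. The failure of $\Lambda_k$ depends only on the first $n_k$ observations. Given these, the event $k(n)=k$ confines a binomial variable with at least $n/2$ trials to an interval of bounded length, and so has probability $O(n^{-1/2})$. Thus
$$P(n\text{ is not regular})\le R^{-2}+O(n^{-1/2})\sum_{k=O(\sqrt n)}p_k=R^{-2}+o(1).$$

*Step 3: Counting deviations.* We bound deviations theory by theory, in the spirit of the likelihood-ratio arguments of Poland and Hutter (2005) and Li et al. (2026). Consider regular dates $n<N$.

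If $Z_n\le0$, the agent uses one of the first $r(d)$ theories, and its lead is at least $-R\sqrt N$. By (1), such dates contribute $O(\sqrt N)$ expected deviations.

If $Z_n>0$, then (2) shows that her theory $t$ has $r(t)\le CN^{1/3}\rho^{Z_n}$ for a constant $C$. Since $Z_n\le X_n(t)$ and $Z_n\le R\sqrt N$,
$$\rho^{-X_n(t)}\le \frac{CN^{1/3}}{r(t)}\qquad\text{and}\qquad r(t)\le CN^{1/3}\rho^{R\sqrt N}.$$
Summing (1) over the leads allowed by the first inequality shows that $t$ contributes $O(N^{1/3}/r(t))$ expected deviations. Summing over the ranks allowed by the second gives $O(N^{1/3}\sqrt N)=o(N)$.

The expected frequency of deviations therefore has limit superior at most $R^{-2}$, and $R$ is arbitrary. ∎

### Plans

From now on $\gamma>1-\varepsilon$. Put $\kappa=\gamma-(1-\varepsilon)$ and fix an integer $M\ge4/\kappa^2$. For an integer $A\ge0$, with $A=0$ if $\gamma=1$, define
$$w(s)=\begin{cases}1& s\ge0,\\ \rho^{s}&-A\le s<0,\\ 0& s<-A.\end{cases}$$
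The *weight* of a list $T$ at $h$ is $W(T,h)=\sum_{t\in T}w(s(t,h))$.

A *plan of size $m$* is a list $T$ of at most $2^m$ theories together with a stopping time $\tau\le Mm$, such that $W(T,h_\tau)\ge1$ on every path. Plans are a variant of the variable-to-fixed codes of Tunstall (1967). Let $F(m)$ be the largest value of $E\tau$ over plans of size $m$. The function $F$ is nondecreasing. Listing all strings of length $m$ shows that
$$m\le F(m)\le Mm .$$

Only predictions before date $Mm$ matter, weights are algebraic, and probabilities are rational. Hence finite search computes an optimal plan $(T_m,\tau_m)$ from $A$ and $m$.

Every prediction is right with conditional probability at most $1-\varepsilon$. Hoeffding's inequality therefore gives $P(s(t,h_n)\ge-A)\le e^{-\kappa^2n/2}$ for $n\ge2A/\kappa$. Summing over $t\in T_m$ and $n\ge Mm/2$ shows that, for fixed $A$,
$$P(\tau_m\ge Mm/2)\to0.\tag{3}$$

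Given an integer $\Delta\ge1$, call a list $T$ *rich* at $h$ if some member has surplus at least $\Delta$ there, or if $W(T,h)\ge2^{\Delta+1}$.

**Lemma 1.** *Fix $A$ and $\Delta$. If $T$ contains $T_m$ and has at most $2^{m+k}$ members, then*
$$P(T\text{ is rich at }h_{\tau_m})\le\frac{F(m+k)-F(m)}{\Delta}+o(1)$$
*as $m\to\infty$, uniformly in $T$.*

*Proof.* At a stopping history where $T$ is rich, stopping can be postponed by $\Delta$ periods. A member with surplus at least $\Delta$ remains acceptable that long. If instead $W(T,h)\ge2^{\Delta+1}$, form $2^\Delta$ disjoint groups, each of weight in $[1,2)$, and let each group predict a different continuation of length $\Delta$. The group that is right does not lose weight.

By (3), the postponement respects the bound $Mm$ except with probability $o(1)$. Making it whenever it does gives a plan of size $m+k$, whose expected stopping time is at most $F(m+k)$. ∎

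The next two lemmas concern $\gamma<1$. In them, $c_1,c_2,\dots$ are positive constants depending only on $\varepsilon$, $\gamma$, and $M$. Define
$$\varphi(s)=\rho^{s}\exp\big(-\min\{s,0\}^2/A^2\big)\ \text{ for } s\ge-2A^2,\qquad \varphi(s)=0\ \text{ otherwise}.$$

**Lemma 2.** *Let $A$ be sufficiently large, let $g\in D$, and let $W(T,h)\ge1$. One can compute new predictions, from $h$ onward, for the members of $T$, giving a list $T^*$ with the following property.*

*Suppose that no member of $T$ has surplus above $A$ at $h$. Let $G$ be a finite set of theories such that, whenever $|z|<2A^2$ and a member of $T^*$ is acceptable at $hz$, some member of $G$ is acceptable at $hz$ and disagrees with $g$ there. Then*
$$\sum_{t\in G}\varphi(s(t,h))\ge c_1A .$$

*Proof.* Choose members $t_1,\dots,t_J$ of positive weight and total weight at least one, with $J\le\rho^A+1$. Give them distinct binary labels of length $\ell=\lceil\log_2(\rho^A+1)\rceil=O(A)$. After $h$, the theory $t_i^*$ spends $A^2$ periods predicting its label, repeating each digit $\lfloor A^2/\ell\rfloor$ times and filling any remainder with zeros. It then follows $g$. The other members of $T$ are unchanged.

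For any theory $t$, let $Q_t$ be the law of continuations of $h$ under which the predictions of $t$ are right independently with probability $\gamma$. With $\lambda=\gamma^\gamma(1-\gamma)^{1-\gamma}$,
$$Q_t(z)=\lambda^{|z|}\rho^{\,s(t,hz)-s(t,h)}.\tag{4}$$
Decode a label from the first $A^2$ entries of $z$ by taking majorities within blocks. Since $\gamma>1/2$, under $Q_{t_i^*}$ this gives the label of $t_i$ except with probability $e^{-\Omega(A)}$.

Let $\mathcal E_i$ consist of the strings $z$ that satisfy $A^2\le|z|<2A^2$, decode to the label of $t_i$, and have $0\le s(t_i^*,hz)<1$. These sets are disjoint. Let $\mathcal E$ be their union. We bound $\sum_{z\in\mathcal E}\lambda^{|z|}$ from both sides.

For each length $n\in[A^2,2A^2)$, the condition on the surplus specifies a number of correct predictions within $A+1$ of $\gamma n$. By Stirling's formula it has $Q_{t_i^*}$-probability at least $c_2/A$. Hence, for large $A$,
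$$\sum_{z\in\mathcal E_i}Q_{t_i^*}(z)\ge A^2\big(c_2/A-e^{-\Omega(A)}\big)\ge c_2A/2 .$$
Using (4) and $\sum_i\rho^{s(t_i,h)}\ge1$, we obtain
$$\sum_{z\in\mathcal E}\lambda^{|z|}\ge\frac{c_2A}{2\rho}.\tag{5}$$

For $t\in G$, let $\mathcal E(t)$ consist of those $z\in\mathcal E$ for which $t$ is acceptable at $hz$ and disagrees with $g$ there. By hypothesis, these sets cover $\mathcal E$. Write $s=s(t,h)$. By (4),
$$\sum_{z\in\mathcal E(t)}\lambda^{|z|}=\rho^{s}\sum_{z\in\mathcal E(t)}Q_t(z)\,\rho^{-s(t,hz)}.\tag{6}$$

Under $Q_t$, the surplus of $t$ is a driftless walk whose increments lie in an interval of length one. A continuation can enter $\mathcal E(t)$ only if this walk is nonnegative at some date within $2A^2$ periods. By Hoeffding's maximal inequality, this has probability at most $\exp(-\min\{s,0\}^2/A^2)$. It is impossible if $s<-2A^2$.

From the first entry onward, the decoded index $i$ is fixed and $t_i^*$ follows $g$. The integer $X=s(t,\cdot)-s(t_i^*,\cdot)$ thus moves exactly when $t$ disagrees with $g$, and rises with probability $\gamma$. At each $z\in\mathcal E(t)$, we have $0\le X\le s(t,hz)$ and a step is taken. Conditional on entry, the expected sum of $\rho^{-s(t,hz)}$ over visits to $\mathcal E(t)$ is therefore at most $(2\gamma-1)^{-1}\sum_{v\ge0}\rho^{-v}$.

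It follows that (6) is at most $c_3\varphi(s)$. Sum over $G$ and compare with (5). ∎

**Lemma 3.** *Fix $A\ge2$ and let $m$ be sufficiently large. Every theory $t$ has a random modification $t'\in D$ such that*
$$E\,w(s(t',h))\ge c_4\,\varphi(s(t,h))$$
*for all $h$ with $m/2\le|h|\le Mm$ and $s(t,h)<-A$.*

*Proof.* Draw $J\ge0$ with $P(J=j)=A^{-1}(1-A^{-1})^j$. Draw $J$ dates independently and uniformly from $\{0,\dots,Mm-1\}$, and let $t'$ reverse the predictions of $t$ at those dates.

Put $s=s(t,h)$, which we may assume is at least $-2A^2$, and $\theta=|h|/(Mm)\ge1/(2M)$. As $m\to\infty$, the dates are distinct with probability tending to one, and the fraction of correct predictions by $t$ on $h$ tends to $\gamma$. So the change in surplus is within $o(1)$ in total variation of $Y_J$, uniformly in $t$ and $h$. Here $Y$ is a walk from zero, independent of $J$, with steps $+1,-1,0$ of probabilities $\theta(1-\gamma),\ \theta\gamma,\ 1-\theta$.

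Let $\tilde Y$ be the walk with the first two probabilities exchanged. Then $P(Y_j=v)=\rho^{-v}P(\tilde Y_j=v)$, so
$$E\,w(s+Y_J)\ge\rho^{s}\,P(-A<s+\tilde Y_J\le0).$$
The interval $(|s|-A,|s|]$ contains $A$ positive integers. The walk $\tilde Y$ visits all of them by the time $\sigma$ at which it first reaches $\lfloor|s|\rfloor$, and $E\sigma\le|s|/(\theta(2\gamma-1))$. Put $\beta=4M/(2\gamma-1)$. By Jensen's inequality,
$$P(-A<s+\tilde Y_J\le0)\ge E(1-A^{-1})^{\sigma}\ge e^{-\beta|s|/A}\ge e^{-\beta^2/4}e^{-s^2/A^2}.$$
For fixed $A$, the function $\varphi$ is bounded away from zero on $[-2A^2,-A)$. The $o(1)$ error thus costs at most a factor of two. ∎

### Proof of Proposition 2

*Step 1: Parameters.* For each large integer $j$, put $\Delta=j^2$. If $\gamma<1$, put $A=2^{j^3}$ and $L=2A^2$. If $\gamma=1$, put $A=0$ and $L=2^{\Delta+1}$.

Take the optimal plans $(T_m,\tau_m)$ for this $A$. Form $T_m^*$ by continuing the members of $T_m$ after each stopping history as in Lemma 2 or, if $\gamma=1$, by continuing them with $g$. The list $T_m^*$ is computable from $j$ and $m$. The lists with $m+j=n$ together have fewer than $2^n$ members. Assumption 1 therefore gives a constant $c$, *independent of both $j$ and $m$*, such that all members of $T_m^*$ have rank at most $2^{m+j+c}$.

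Put $k=j+c+2$, and fix $j$ so large that
$$\frac{2kM}{\Delta}<\frac1{4M}\qquad\text{and, if }\gamma<1,\qquad c_1A\min\{c_4,\rho^{-\Delta}\}\ge2^{\Delta+3}.\tag{7}$$
Let $G_m$ consist of the first $2^{m+j+c}$ theories in the order. Whenever a member of $T_m^*$ is acceptable, the agent's theory lies in $G_m$.

Let $B_m$ be the concatenation of $T_1,\dots,T_m$ and $G_m$. If $\gamma<1$, obtain $B_m'$ by adding independent random modifications, as in Lemma 3, of the members of $G_m$. If $\gamma=1$, put $B_m'=B_m$. In either case $B_m'$ has at most $2^{m+k}$ members.

*Step 2: Avoiding $g$ requires a rich list.* Call $h$ *closed* if the agent disagrees with $g$ at every $hz$ with $|z|<L$. Let $m$ be large, and let $h$ be a stopping history of $\tau_m$ with $|h|\ge m/2$. We claim that if $h$ is closed, or if $B_m$ is rich at $h$, then $B_m'$ is rich at $h$ with probability at least $1/2$.

This is immediate if $B_m$ is rich. Suppose then that $h$ is closed and that all members of $B_m$ have surplus below $\Delta$ at $h$.

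If $\gamma=1$, follow the continuation prescribed by $g$ for $L$ periods. A member of $T_m^*$ remains acceptable, so the agent's theories lie in $G_m$. Each is refuted as soon as it is used, so they are distinct. All fit $h$ perfectly. Hence $W(G_m,h)\ge L=2^{\Delta+1}$.

If $\gamma<1$, Lemma 2 applies with $G=G_m$, since $\Delta\le A$. For $-A\le s<\Delta$ we have $w(s)\ge\rho^{-\Delta}\varphi(s)$, and Lemma 3 covers $s<-A$. By (7), the mean of $W(B_m',h)$ is at least $2^{\Delta+3}$. This weight is a sum of independent variables in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality, it reaches half its mean with probability at least $1/2$. This proves the claim.

*Step 3: Counting agreements.* Call $m$ *good* on a path if $h_{\tau_m}$ has length at least $m/2$, is not closed, and is not a history at which $B_m$ is rich. Since $E\tau_m\ge m$ and $\tau_m\le Mm$, we have $P(\tau_m\ge m/2)\ge1/(2M)$. Applying Lemma 1 to each realization of $B_m'$ and using Step 2 gives
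$$P(m\text{ is good})\ge\frac1{2M}-\frac{2\,[F(m+k)-F(m)]}{\Delta}-o(1).$$
Moreover,
$$\sum_{m=1}^N[F(m+k)-F(m)]\le kF(N+k)\le kM(N+k).$$
By (7), the expected number of good $m\le N$ is at least $N/(4M)$ for large $N$.

Whether $m$ is good is known at date $\tau_m$. If it is, then with conditional probability at least $\varepsilon^L$ the agent agrees with $g$ at some date in $[\tau_m,\tau_m+L)$.

On any path, fewer than $2^{\Delta+1}$ good values of $m$ share a stopping date. Otherwise each of their lists would contribute weight at least one there, and $B_m$ would be rich for the largest of them. Each agreement is therefore counted at most $L2^{\Delta+1}$ times. The expected number of agreements before date $MN+L$ is thus at least
$$\frac{\varepsilon^LN}{4ML\,2^{\Delta+1}}$$
for all large $N$. ∎

### Proof of Proposition 3

Use plans with $A=0$, so that some member of the list is acceptable at the stopping date.

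*Step 1: Optimal stopping dates leave few long gaps.* Plans can be concatenated. For each pair of members, follow the first until its plan stops, and then apply the second to the subsequent observations. Sizes, surpluses, and stopping times add, so $F$ is superadditive. By Fekete's lemma, $F(m)/m$ converges to $a=\sup_{m\ge1}F(m)/m\le M$.

Two plans of size $m$ can also be pooled into a plan of size $m+1$ that stops at the later of their dates. Pooling the optimal plan with the list of all strings of length $m$ gives $E(m-\tau_m)^+\le F(m+1)-F(m)=o(m)$. Hence
$$P(\tau_m<m/2)\to0.\tag{8}$$

Fix $k\ge2$, and put $L=Mk$ and $\sigma_i=\tau_{ik}$ for $i\ge0$, so that $\sigma_0=0$. Concatenating the optimal plans of sizes $ik$ and $k$ gives a stopping time that is at most $\sigma_i+L$ and has mean $F(ik)+F(k)$. Pooling this plan with the optimal plan of size $(i+1)k$ yields
$$\begin{aligned}E(\sigma_{i+1}-\sigma_i-L)^+&\le F((i+1)k+1)-F(ik)-F(k)\\&\le F((i+2)k)-F(ik)-2F(k-1),\end{aligned}$$
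where the second line uses superadditivity and monotonicity. With $I=\lceil2N/k\rceil$, summing gives
$$\limsup_{N\to\infty}\frac1N\sum_{i<I}E(\sigma_{i+1}-\sigma_i-L)^+\le4\Big(a-\frac{F(k-1)}k\Big).\tag{9}$$
Choose $k$ so that the right side is below $\delta/2$.

*Step 2: The language.* Define a language $V$ whose programs describe triples $(i,u,t)$ with $i\ge0$, $|u|\le L$, and $t\in T_{ik}$. The program is $0^{L-|u|}1u$ followed by an $ik$-bit index for $t$. Its theory follows $t$ before date $\sigma_i$, then predicts the string $u$, and then follows $g$. These programs are ordered first by $i$ and then by $|u|$.

We make the language universal by the padding device used by Hutter (2006). Fix a universal $U_0$ and an integer $b>3$, and set
$$U(0p,\cdot)=V(p,\cdot),\qquad U(1^bp,\cdot)=U_0(p,\cdot).$$

By (8), $\sigma_I\ge N$ with probability tending to one. On this event, for each $n<N$, let $i\le I$ be the least index with $n<\sigma_i+L$. If $n<\sigma_i$, then $n$ lies in the gap $[\sigma_{i-1}+L,\sigma_i)$. Such dates are counted by (9).

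Otherwise $\sigma_i\le n<\sigma_i+L$. Take $t\in T_{ik}$ acceptable at date $\sigma_i$, and let $u$ be the observations since then. The program $(i,u,t)$ is acceptable at date $n$. The first acceptable $V$-program $(i',u',t')$ thus has either $i'<i$, or $i'=i$ and $|u'|\le|u|$. In both cases $\sigma_{i'}+|u'|\le n$, so it predicts $g(h_n)$.

*Step 3: The padded programs rarely interfere.* At such a date, the agent can disagree with $g$ only if some acceptable theory has a program $1^bp$ of length at most $ik+L+2$. Let $\Gamma_i$ be the set of theories with such programs, so that $|\Gamma_i|\le2^{ik+L+3-b}$. Let $\mathcal B_i$ be the event that a member of $\Gamma_i$ is acceptable at some date in $[\sigma_i,\sigma_i+L)$.

Build a plan of size $ik+L+1$ from the theories $(i,u,t)$ with $|u|=L$, together with $2^{b-3}$ copies of each member of $\Gamma_i$. Suppose that $\sigma_i+b\le Mik$ and that $\mathcal B_i$ occurs. At the first date in the interval at which a member of $\Gamma_i$ is acceptable, let its copies predict all continuations of length $b-3$, and stop $b-3$ periods later. In every other case, stop at $\sigma_i+L$.

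This plan never stops before $\sigma_i$ or after $Mik+L$, and some member is acceptable when it stops. Using (3), we obtain, as $i\to\infty$,
$$P(\mathcal B_i)\le\frac{F(ik+L+1)-F(ik)}{b-3}+o(1).$$
The numerators for $i\le I$ sum to at most $(L+1)F(Ik+L+1)=O(N)$, with a constant independent of $b$. Each event $\mathcal B_i$ accounts for at most $L$ dates. For large $b$, these dates therefore have upper expected frequency below $\delta/2$. Together with (9), this proves the first assertion.

Finally, let $g$ agree with $d$ on a periodic set of dates of density $f$, and disagree elsewhere. The agent's payoff is then within $\delta$ of $\varepsilon+(1-2\varepsilon)f$. Since $f$ can be any rational in $[0,1]$, and Proposition 2 excludes the endpoints, the second assertion follows. ∎
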